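# The Overlap Extrapolation Estimator: Bias and Variance of Kernel Regression from One Training Set

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias and the variance of Kernel Ridge Regression (KRR) describe how the predictor would change if the whole training set were drawn again. Jacot, Şimşek, Spadaro, Hongler and Gabriel observed that, under a Gaussian universality assumption, both can be read off a single training set. We prove that universality is not needed. For every bounded kernel and every data distribution under which the test error has a bounded fourth moment, an explicit estimator recovers the bias and the variance at sample size $N$ from the $N$ training points, for all ridges $\lambda\gtrsim1/N$. It uses $O(\log N)$ refits. In this generality the Gaussian formula, the jackknife and the bootstrap are all inconsistent. One training set also suffices to estimate the joint law of the predictions of any fixed number of independently trained models, including interpolants whose Gram matrix is bounded below. With a vanishing fraction of extra data, the range of ridges extends to $N^{-3/2}$ up to a logarithm; below that scale, no constant multiple of $N$ samples suffices. The main tool is a dimension-free bound on the second moments of KRR at complex sampling rates.

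## 1 Introduction

Given a sample $S$ of $N$ labelled points, KRR returns a predictor $\hat f_S$. Its expected risk splits as [2]

$$
\mathbb E\,(y-\hat f_S(x))^2=\underbrace{\mathbb E\,(y-\mathbb E_S\hat f_S(x))^2}_{B_N}+\underbrace{\mathbb E_x\mathrm{Var}_S\,\hat f_S(x)}_{V_N}.
$$

We call $B_N$ the bias. It is the risk of the expected predictor, and it includes the label noise. Cross-validation addresses the sum of the two terms. Separating them appears to require a second, independent training set.

Jacot et al. [1] approximated the first two moments of $\hat f_S$ under the assumption that the observations may be treated as Gaussian. Alongside their Kernel Alignment Risk Estimator (KARE), they obtained the estimator

$$
\varrho=\frac{Y^T(\frac1NG+\lambda I)^{-2}Y}{\mathrm{Tr}[(\frac1NG+\lambda I)^{-2}]}\approx B_N,
$$

where $G$ is the Gram matrix and $Y$ is the label vector. In the Gaussian model, one training set therefore reveals how the predictor varies across training sets. We ask whether this is a property of that model or of KRR itself. The formula $\varrho$ does depend on the model, but the information turns out to be present without it.

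### 1.1 Contributions

Let $K(x,x)\le\kappa$, and suppose that the test error has a bounded fourth moment. We assume nothing about the dimension, the eigenfunctions, the target function or the form of the noise.

1. We introduce the Overlap Extrapolation Estimator (OEE). It estimates $B_N$ and $V_N$ from exactly $N$ points, with error $O(e^{-c\sqrt{\log N}})$ uniformly over kernels, distributions and ridges $\lambda\ge\kappa/N$. The rate is polynomial when the regularized empirical covariance dominates a constant multiple of the population covariance (Theorem 5).
2. We show that one training set suffices to estimate the joint law of $(y,\hat f_{S^1}(x),\dots,\hat f_{S^p}(x))$ for $p$ independent training sets of size $N$. This law need not be Gaussian. The result covers $\lambda=0$ when the Gram matrix is bounded below (Theorem 6).
3. We locate the ridge scale at which estimation breaks down. If $\lambda\gg\kappa N^{-3/2}\log N$, then $(1+o(1))N$ samples suffice. If $\lambda\lesssim\kappa N^{-3/2}$, then $AN$ samples do not suffice for any fixed $A$ (Theorems 7 and 8).
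4. We prove that the second moments of KRR, off an event of small probability, stay bounded when the sampling rate is made complex (Theorem 3).

### 1.2 Related Works

The results of [1] have been extended well beyond Gaussian observations. Generalized cross-validation, which coincides with the KARE, is consistent for linear transforms of independent coordinates [3]. Dimension-free formulas for the risk hold under concentration assumptions on the features [4, 5]. These works identify settings in which the Gaussian formulas stay correct, and failures of universality are studied in [6, 7]. The error distribution of a single fitted ridge model is estimated in [8] in the proportional regime. Our results need no limiting formula, and they concern several independent fits.

The bootstrap and the jackknife misestimate the variance when the number of fitted parameters is comparable to $N$ [9, 10]. Splitting the data into disjoint parts gives unbiased estimates, but only for sample sizes up to $N/2$ [11, 12]. The expansion that underlies the bias of the jackknife is due to Hoeffding and to Efron and Stein [13], and Houdré [14] derived higher-order corrections from it. We know of no earlier estimator of $B_N$ that is consistent in the generality considered here.

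Several of our tools have antecedents. Extrapolating from degraded copies of the data goes back to Good and Toulmin [15] and to SIMEX [16], and its analysis through bounded analytic functions appears in population recovery [17]. The proof of Theorem 3 writes an average over samples as a matrix element on a tensor product, as in the augmented-space method [18]. It then applies a complex conjugation of Combes–Thomas type [19]. The closest statement we know is the analyticity of homogenized coefficients under Bernoulli perturbations, due to Duerinckx and Gloria [20].

### 1.3 Outline

Section 2 fixes the setting and gives an example on which the existing estimators fail. Section 3 introduces the overlap function and states its two main properties. Section 4 defines the OEE and states the estimation results. The proofs are in the Appendix.

## 2 Setup

Let $P$ be a distribution of pairs $z=(x,y)\in\mathcal Z=\mathcal X\times\mathbb R$. Let $K$ be a measurable positive semidefinite kernel on $\mathcal X$ with $K(x,x)\le\kappa$ and with separable RKHS $(\mathcal H,\|\cdot\|_K)$. The space $\mathcal X$ is arbitrary; it may consist of linear observations, as in [1]. For functions of $z$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(P)$.

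Throughout, $N\ge8$, $n_0=\lfloor N/2\rfloor$, and $S_n$ is an i.i.d. sample of size $n$. The constants $c,C>0$ are absolute unless stated otherwise.

### 2.1 Predictor, Bias and Variance

For a sample $S=(X,Y)$ of any size, with Gram matrix $G_S$, set

$$
\hat f_S=K(\cdot,X)(G_S+N\lambda I)^{-1}Y,\qquad r_S(z)=y-\hat f_S(x).
$$

We use the pseudo-inverse if $\lambda=0$. The penalty $N\lambda$ stays fixed when the size of $S$ varies, and for $|S|=N$ this is the predictor of [1]. Write

$$
\bar r_n=\mathbb E\,r_{S_n},\qquad B_n=\|\bar r_n\|^2,\qquad R_n=\mathbb E\|r_{S_n}\|^2,\qquad V_n=R_n-B_n .
$$

### 2.2 Moment Assumption

**Assumption A.** There is $0<\sigma<\infty$ such that $\mathbb E\,r_{S_n}(z)^4\le\sigma^4$ for $N/4\le n\le2N$, where $z\sim P$ is independent of $S_n$.

This is the usual condition for a test-set estimate of the risk to have finite variance. Our error bounds are proportional to $\sigma^2$, so they are relative bounds when $\sigma^2$ is comparable to the risk. The OEE does not use $\sigma$.

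### 2.3 Gram Floor and Coverage Constant

**Definition.** A *Gram floor* is a number $\tau>0$ with $\tau\ge N\lambda$ such that $G_{S_{2N}}+N\lambda I\succeq\tau I$ with probability at least $1-N^{-2}$. We write $g=\kappa/\tau$. A *coverage constant* is a number $M\ge1$ such that, with probability at least $1-N^{-2}$, the sample $S=S_{n_0}$ satisfies

$$
N\|f\|^2\le M\Big(\tau\|f\|_K^2+\sum_{z_i\in S}f(x_i)^2\Big)\qquad\text{for all }f\in\mathcal H. \tag{1}
$$

We write $\delta=\sqrt M\,N^{-1/4}$.

For $\lambda>0$ these definitions impose no restriction. One may always take $\tau=N\lambda$, and a valid $M$ is known in advance.

**Proposition 1.** *For every $K$ and $P$, the number $M=6+180\,g\log N$ is a coverage constant.*

Another valid choice is $M=\max(1,\|T_K\|/\lambda)$, where $T_K$ is the integral operator of $K$. It is bounded in the usual proportional regime. For $\lambda=0$, a floor of constant order is familiar from inner-product kernels in high dimension [21].

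### 2.4 An Example

Let $x$ be uniform on $\{1,\dots,N\}$, with $y=1$, $K(x,x')=\mathbf 1_{x=x'}$ and $\lambda=1/N$. A site sampled $k$ times has residual $1/(1+k)$, so $\sigma=g=1$. Let $k\sim\mathrm{Poisson}(1)$ and, given $k$, let $k^*\sim\mathrm{Poisson}(k)$. Averaging over the sites gives the following limits as $N\to\infty$.

| Quantity | Limit | Value |
|---|---|---|
| $B_N$ | $(\mathbb E\frac1{1+k})^2$ | 0.400 |
| $\varrho$ | $\mathbb E\frac k{(1+k)^2}\big/\mathbb E\frac1{(1+k)^2}$ | 0.304 |
| $V_N$ | $\mathrm{Var}\frac1{1+k}$ | 0.085 |
| jackknife variance | $\mathbb E\frac{\mathbf 1_{k\ge1}}{k(1+k)^2}$ | 0.104 |
| bootstrap variance | $\mathbb E\,\mathrm{Var}(\frac1{1+k^*}\mid k)$ | 0.045 |

## 3 Predictor Moments and the Overlap Function

### 3.1 The overlap function

A *design* produces samples $S^1,\dots,S^p$ from at most $2N$ independent slots. Each slot gives at most one point to each sample. A random pattern specifies which samples receive a point from the slot and which of these points coincide. The distinct points are then drawn independently from $P$. We require every sample to have size between $n_0$ and $2N$.

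To *run* a design on a dataset, draw the pattern, fill it with distinct data points, and reserve $\lceil\sqrt N\rceil$ further points for testing. If the dataset is too small for the pattern, we say that a *shortage* occurs, and the run returns $0$.

**Definition.** Let $t,s\in[0,1]$. Form $S$ from $n_0$ slots that are always occupied and $N$ optional slots, each occupied with probability $t$. Form $S'$ by keeping each slot of $S$ with probability $s$ and otherwise redrawing it, including its occupancy. The *overlap function* is

$$
\Gamma(t,s)=\mathbb E\langle r_S,r_{S'}\rangle .
$$

At $t=1/2$ the sample size is $N+O(\sqrt N)$, so we expect $\Gamma(\frac12,1)\approx R_N$ and $\Gamma(\frac12,0)\approx B_N$. A run consumes about $(n_0+tN)(2-s)$ points. With $N$ points we can therefore measure $\Gamma$ for $t$ slightly below $1/2$ and $s$ close to $1$, far from the point that gives the bias.

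### 3.2 Concentration of the overlap

A single run measures the overlap accurately, even when the predictor has variance of order one.

**Proposition 2.** *Suppose that $\delta\le1$. For a design with two samples, let $\hat\Gamma$ be the average of $r_{S^1}r_{S^2}$ over the test points of one run. Then*

$$
\mathbb E\big|\hat\Gamma-\mathbb E\langle r_{S^1},r_{S^2}\rangle\big|\le C\sigma^2\big(\delta+\mathbb P(\text{shortage})\big).
$$

*Moreover, $|\Gamma(\frac12,0)-B_N|+|\Gamma(\frac12,1)-R_N|\le C\sigma^2\delta$.*

### 3.3 Complex sampling rates

The function $\Gamma$ is a polynomial, but its degree is of order $N$. Such a polynomial can be bounded for real $t$ and exponentially large nearby. The next theorem excludes this for KRR, after a small modification.

**Theorem 3.** *Let $\tau=N\lambda>0$. There is a polynomial $\Gamma^\circ$ such that $|\Gamma-\Gamma^\circ|\le2\sigma^2/N$ on $[0,1]^2$ and*

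$$
|\Gamma^\circ(t,s)|\le12M\sigma^2\qquad\text{for all }t,s\in\mathbb C\text{ with }|t-\tfrac12|\le(2M)^{-1/2},\ |s|\le1 .
$$

*Proof sketch (see Appendix A.3).* Write $t=\sin^2\alpha$. Changing $t$ rotates a two-dimensional subspace of the $L^2$ space of each slot. For complex $\alpha$, we conjugate the normal equations by these rotations. The loss of coercivity is quadratic in $\mathrm{Im}\,\alpha$ and involves only the population covariance, which (1) controls.

## 4 Bias and Variance Prediction with the OEE

### 4.1 Extrapolation weights

Given $0<\varepsilon\le1$ and an integer $q\ge1$, put $a=1-\varepsilon/2$ and, for $0\le k\le q$,

$$
u_k=\frac k{3q},\qquad s_k=\frac{a-u_k}{1-au_k},\qquad w_k=\frac{1-a^2}{1-au_k}\prod_{j\ne k}\frac{a-u_j}{u_k-u_j}. \tag{2}
$$

**Lemma 4.** *We have $s_k\in[1-\varepsilon,1)$ and $\sum_k|w_k|\le e^{3q}$. Every bounded analytic function $\Psi$ on the open unit disc satisfies*

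$$
\Big|\Psi(0)-\sum_kw_k\Psi(s_k)\Big|\le e^{-\varepsilon q/2}\sup|\Psi| .
$$

### 4.2 OEE: Overlap Extrapolation Estimator

We extrapolate along the line $t=\frac12-4\varepsilon s$. Near $s=1$ this line is accessible with $N$ points, and at $s=0$ it reaches the bias. Its slope is small enough for Theorem 3 to apply on the whole unit disc.

**Definition.** Take $\varepsilon=1/(8\sqrt M)$ and $q=\lceil(\log N)/24\rceil$ in (2), and let $t_k=\frac12-4\varepsilon s_k$. Let $\hat\Gamma(t,s)$ be the result of one run on the training set. The *Overlap Extrapolation Estimator* is

$$
\hat B=\sum_{k=0}^qw_k\hat\Gamma(t_k,s_k),\qquad \hat V=\sum_{k=0}^qw_k\hat\Gamma(t_k,1)-\hat B .
$$

**Theorem 5.** *Let $\tau=N\lambda>0$. Under Assumption A, the OEE computed from $N$ points satisfies*

$$
\mathbb E|\hat B-B_N|+\mathbb E|\hat V-V_N|\le C\sigma^2M\,N^{-c/\sqrt M}.
$$

For bounded $M$ the rate is polynomial. With the choice of Proposition 1, the error is at most $C\sigma^2e^{-c\sqrt{\log N}}$ for every $K$, $P$ and $\lambda\ge\kappa/N$. It is still $o(\sigma^2)$ when $\lambda\gg\kappa(\log\log N)^2/(N\log N)$.

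### 4.3 Beyond the first two moments

Let $\mathcal L_N$ be the law of $(y,\hat f_{S^1}(x),\dots,\hat f_{S^p}(x))$, where $(x,y)\sim P$ and the samples $S^1,\dots,S^p$ of size $N$ are all independent. This law describes, for example, how much independently trained models disagree and how well their median predicts. Let $d_{BL}$ denote the bounded-Lipschitz distance.

**Theorem 6.** *Fix $p\ge2$ and $g_0<\infty$. There are estimators $\hat{\mathcal L}_N$, computed from $N$ points, such that*

$$
\sup\,\mathbb E\,d_{BL}(\hat{\mathcal L}_N,\mathcal L_N)\longrightarrow0 .
$$

*The supremum is over all $K$, $P$ and $\lambda\ge0$ that satisfy $\mathbb Ey^4\le1$ and Assumption A with $\sigma=1$, and that have a Gram floor with $g\le g_0$. The bias and variance computed from $\hat{\mathcal L}_N$ are uniformly consistent on this class.*

### 4.4 Smaller ridges

When $M$ is large, we keep the sample size fixed and use a few extra points in place of Theorem 3.

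**Theorem 7.** *Let $0<\varepsilon\le1$. Under Assumption A, there are estimators based on at most $(1+\varepsilon)N$ points such that*

$$
\mathbb E|\hat B-B_N|+\mathbb E|\hat V-V_N|\le C\sigma^2\delta^{\varepsilon/16}.
$$

If $\lambda\gg\kappa N^{-3/2}\log N$, then Proposition 1 gives $\delta\to0$. Taking $\varepsilon=(\log\frac1\delta)^{-1/2}$ shows that $(1+o(1))N$ points suffice. The exponent $3/2$ cannot be improved.

**Theorem 8.** *Let $A\ge1$ and $0<\lambda\le\kappa/N$. There are a kernel bounded by $\kappa$ and two distributions satisfying Assumption A with $\sigma^4=2$ for which the following holds. Every estimator of $B_N$ based on at most $AN$ points has, under one of the two distributions, expected absolute error at least*

$$
\frac c{A^2}\min\Big(1,\frac{\kappa}{\lambda N^{3/2}}\Big).
$$

*The same holds for $V_N$ and for $R_N$.*

With a vanishing fraction of extra data, the bias and the variance can thus be estimated over the same range of ridges as their sum, up to a logarithm.

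**Remark.** A second moment cannot replace Assumption A. In the construction of Appendix A.8, take $\lambda=\kappa/N$ and change the label $N^{1/4}$ to $N^{1/2}$. The risk stays bounded, and the same argument gives the lower bound $c/A^2$.

## 5 Conclusion

A single training set determines the bias, the variance and the law of the predictions of KRR, whether or not the data behave like Gaussian observations. The refits that the data allow share almost all of their points, but analytic continuation carries their overlap to that of independent fits.

Two questions remain open. We do not know whether the rate in Theorem 5 can be made polynomial for every distribution. We also do not know whether the extra points in Theorem 7 can be dispensed with throughout its range. Our constants are not optimized, and we make no claim about the accuracy of these particular weights at moderate $N$.

## Appendix A: Proofs

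Put $\phi(x)=K(x,\cdot)/\sqrt\tau$, so that $\|\phi\|_K^2\le g$. Let $\Sigma=\mathbb E\,\phi\phi^T$ and $L_S=\sum_{z_i\in S}\phi(x_i)\phi(x_i)^T$. The function $f=\beta\cdot\phi$ satisfies $\tau\|f\|_K^2=\|\beta\|_K^2$. Hence (1) says that $N\Sigma\preceq M(I+L_S)$.

### A.1 The coverage constant (Proposition 1)

We use the intrinsic-dimension Bernstein inequality [22, Theorem 7.7.1] in the following form. Let $Z_i$ be independent centered self-adjoint operators with $\|Z_i\|\le v$. Suppose that $\sum_i\mathbb EZ_i^2$ has norm at most $v$ and trace at most $Dv$. Then, for $u\ge\sqrt v+v/3$,

$$
\mathbb P\Big(\lambda_{\max}\big(\textstyle\sum_iZ_i\big)>u\Big)\le4(D+1)\exp\Big(-\frac{u^2/2}{v+vu/3}\Big).
$$

To obtain this form, enlarge the variance bound by a rank-one operator so that its norm equals $v$. Compression to increasing finite-dimensional subspaces extends it to $\mathcal H$.

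Set $b=60g\log N$, $H=n_0\Sigma+bI$ and $Z_i=H^{-1/2}(\Sigma-\phi(x_i)\phi(x_i)^T)H^{-1/2}$. With $v=g/b$, we have $\|Z_i\|\le v$ and

$$
\sum_i\mathbb EZ_i^2\preceq vH^{-1/2}n_0\Sigma H^{-1/2}.
$$

The right side has norm at most $v$ and trace at most $n_0v^2\le Nv$. Take $u=1/2$. Outside an event of probability $4(N+1)N^{-6}\le N^{-2}$, we get $n_0\Sigma\preceq2L_S+bI$. Since $N\le3n_0$, this gives $N\Sigma\preceq(6+3b)(I+L_S)$. ∎

### A.2 Concentration of the overlap (Proposition 2)

**Deleting one point.** Call $S$ *regular* if $G_S+N\lambda I\succeq\tau I$ and (1) holds. The first property passes to subsamples and the second to supersamples. Thus $S_n$ is regular with probability at least $1-2N^{-2}$ for $n_0\le n\le2N$.

Let $W_S$ send a label vector $Y$ to its KRR fit at the inputs of $S$. If $G_S+N\lambda I\succeq\tau I$, diagonalizing $G_S$ shows that $f=W_SY$ satisfies

$$
\tau\|f\|_K^2\le|Y|^2,\qquad\sum_if(x_i)^2\le|Y|^2. \tag{3}
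$$

For regular $S$, the map $W_S:\ell^2\to L^2(P)$ therefore has squared norm at most $2M/N$.

Write $\ell_j=r_{S\setminus j}(z_j)$ and $d_j=r_{S\setminus j}-r_S$. When $G_S+N\lambda I$ is invertible, $\hat f_{S\setminus j}$ is the fit on $S$ with $y_j$ replaced by $\hat f_{S\setminus j}(x_j)$. Hence $d_j=\ell_jW_Sb_j$, where $b_j$ is the $j$-th coordinate vector. For regular $S$ and every $h\in L^2(P)$, it follows that

$$
\sum_j|\langle d_j,h\rangle|^2\le\frac{2M}N\|h\|^2\max_j\ell_j^2,\qquad
\|d_j\|^2\le\frac{2M}N\ell_j^2,\qquad
\Big\|\sum_jd_j\Big\|^2\le\frac{2M}N\sum_j\ell_j^2. \tag{4}
$$

For any sample of a design, Assumption A gives

$$
\mathbb E\|r_S\|^4\le\sigma^4,\qquad\mathbb E\max_j\ell_j^4\le\mathbb E\sum_j\ell_j^4\le2N\sigma^4. \tag{5}
$$

**Fluctuations.** Suppose first that the data are unlimited. Let $O=\langle r_{S^1},r_{S^2}\rangle$, and let $O_j$ be its value when slot $j$ is emptied in both samples. Then

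$$
O_j-O=\langle d_j^1,r_{S^2}\rangle+\langle r_{S^1},d_j^2\rangle+\langle d_j^1,d_j^2\rangle,
$$

with $d_j^m=0$ if the slot gives no point to $S^m$. Let $\mathcal E$ be the event that both samples are regular. By (4), (5) and Cauchy–Schwarz,

$$
\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_j(O_j-O)^2\Big]\le C\sigma^4\Big(\frac M{\sqrt N}+\frac{M^2}N\Big)\le C\sigma^4\delta^2. \tag{6}
$$

Let $\tilde O$ and $\tilde O_j$ be these variables clipped at $\pm N^{1/4}\sigma^2$. Clipping is 1-Lipschitz, and $\tilde O_j$ does not depend on slot $j$. The Efron–Stein inequality gives

$$
\mathrm{Var}\,\tilde O\le\sum_j\mathbb E(\tilde O_j-\tilde O)^2\le C\sigma^4\delta^2+8N^{3/2}\sigma^4\,\mathbb P(\mathcal E^c)\le C\sigma^4\delta^2 .
$$

Since $\mathbb EO^2\le\sigma^4$, we have $\mathbb E|O-\tilde O|\le\sigma^2N^{-1/4}$. Hence $\mathbb E|O-\mathbb EO|\le C\sigma^2\delta$.

The test average differs from $O$ by at most $\sigma^2N^{-1/4}$ in $L^2$. Given the pattern, its expected absolute value is at most $\sigma^2$. A shortage depends only on the pattern, so it adds at most $\sigma^2\mathbb P(\text{shortage})$ to the error. This proves the first claim.

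**Dependence on the sample size.** For $S=S_n$ with $n_0\le n\le2N$, exchangeability gives

$$
\bar r_{n-1}-\bar r_n=\frac1n\mathbb E\sum_jd_j,\qquad
R_{n-1}-R_n=\frac1n\mathbb E\Big[2\Big\langle r_S,\sum_jd_j\Big\rangle+\sum_j\|d_j\|^2\Big].
$$

We use (4) when $S$ is regular. On the complement, which has probability at most $2N^{-2}$, we use Cauchy–Schwarz and Assumption A. This yields

$$
\|\bar r_{n-1}-\bar r_n\|\le C\sigma\sqrt M/N,\qquad|R_{n-1}-R_n|\le C\sigma^2M/N .
$$

Now let $n=n_0+\mathrm{Bin}(N,\frac12)$. Then $\Gamma(\frac12,0)=\|\mathbb E\bar r_n\|^2$, $\Gamma(\frac12,1)=\mathbb ER_n$ and $\mathbb E|n-N|\le\sqrt N$. Both errors in the second claim are thus at most $C\sigma^2M/\sqrt N\le C\sigma^2\delta$. ∎

### A.3 Complex sampling rates (Theorem 3)

Let $S_0$ be the content of the $n_0$ slots that are always occupied. Put $F(S)=r_S$ if $S_0$ satisfies (1), and $F(S)=0$ otherwise. Define the polynomial

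$$
\Gamma^\circ(t,s)=\mathbb E\langle F(S),F(S')\rangle .
$$

By Cauchy–Schwarz, $|\Gamma-\Gamma^\circ|\le\sigma^2(2N^{-2})^{1/2}$ on $[0,1]^2$.

**Step 1: a representation on a fixed Hilbert space.** An optional slot takes values in $\{\emptyset\}\sqcup\mathcal Z$. Give this set the measure $\nu$ that has mass one at $\emptyset$ and equals $P$ on $\mathcal Z$. Let $\mathfrak h=L^2(\nu;\mathbb C)$. The indicators $\mathbf 1_\emptyset$ and $\mathbf 1_{\mathcal Z}$ are orthonormal; call their span $E$.

For $\alpha\in\mathbb C$, let $U_\alpha$ be the rotation by $\alpha$ on $E$ and the identity on $E^\perp$. Then

$$
\chi_\alpha:=U_\alpha\mathbf 1_\emptyset=\cos\alpha\,\mathbf 1_\emptyset+\sin\alpha\,\mathbf 1_{\mathcal Z},\qquad U_\alpha^{-1}=U_{-\alpha},\qquad U_{-\alpha}^*=U_{\bar\alpha}.
$$

For $0<\alpha<\pi/2$, the measure $\chi_\alpha^2\nu$ is the law of a slot with $t=\sin^2\alpha$. The map $h\mapsto U_{-\alpha}(h\chi_\alpha)$ is an isometry from $L^2(\chi_\alpha^2\nu)$ onto $\mathfrak h$, and it sends the constant $1$ to $\mathbf 1_\emptyset$. It therefore turns the redrawing operator $sI+(1-s)\mathbb E$ into

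$$
Q_s=sI+(1-s)\mathbf 1_\emptyset\mathbf 1_\emptyset^T,
$$

which does not depend on $\alpha$. Define

$$
F_\alpha=U_{-\alpha}^{\otimes N}\big(F\,\chi_\alpha^{\otimes N}\big)\in L^2(P^{n_0})\otimes\mathfrak h^{\otimes N}\otimes L^2(P).
$$

The three factors carry $S_0$, the optional slots and the test point. Let $T_s=(sI+(1-s)\mathbb E)^{\otimes n_0}$, and let $[\cdot,\cdot]$ be the complex *bilinear* pairing. For $0<\alpha<\pi/2$ and $s\in[0,1]$,

$$
\Gamma^\circ(\sin^2\alpha,s)=\big[F_\alpha,(T_s\otimes Q_s^{\otimes N}\otimes I)F_\alpha\big].
$$

Both sides are entire in $(\alpha,s)$, so the identity holds on $\mathbb C^2$. Each one-slot operator is normal with spectrum in $\{1,s\}$. Hence, for $|s|\le1$,

$$
|\Gamma^\circ(\sin^2\alpha,s)|\le\|F_\alpha\|^2. \tag{7}
$$

Given $t$ as in the theorem, choose $\alpha$ with $\sin^2\alpha=t$, and put $b=\mathrm{Im}\,\alpha$. We have $|t-\frac12|=\frac12|\cos2\alpha|\ge\frac12|\sinh2b|\ge|\sinh b|$. Thus

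$$
M\sinh^2b\le\tfrac12,\qquad|\sin\alpha|^2\le\cosh^2b\le\tfrac32. \tag{8}
$$

**Step 2: the conjugated normal equations.** Fix $S_0$ satisfying (1). Put $r_0=r_{S_0}$ and $\psi=(I+L_{S_0})^{-1/2}\phi$, so that $\mathbb E\psi\psi^T\preceq(M/N)I$. Extend $r_0$ and $\psi$ by zero at $\emptyset$, and let $z_1,\dots,z_N$ be the contents of the optional slots. Completing the square in the KRR objective gives

$$
r_S=r_0-u\cdot\psi,\qquad u+\sum_{i=1}^N\psi(z_i)\big(u\cdot\psi(z_i)-r_0(z_i)\big)=0. \tag{9}
$$

Let $v=U_{-\alpha}^{\otimes N}(u\chi_\alpha^{\otimes N})\in\mathfrak h^{\otimes N}\otimes\mathcal H$. For this $S_0$ we have $F_\alpha(S_0)=\mathbf 1_\emptyset^{\otimes N}\otimes r_0-v\cdot\psi$, and so

$$
\|F_\alpha(S_0)\|\le\|r_0\|+\sqrt{M/N}\,\|v\|. \tag{10}
$$

Define the bounded operator $J_i:\mathfrak h^{\otimes N}\otimes\mathcal H\to\mathfrak h^{\otimes N}$ by $J_iw=w\cdot\psi(z_i)$. Let $U_\alpha^{(i)}$ be the rotation of slot $i$. Rotations of the other slots commute with $J_i$ and $J_i^*$. Multiplying the second equation in (9) by $\chi_\alpha^{\otimes N}$ and applying $U_{-\alpha}^{\otimes N}$ therefore yields

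$$
v+\sum_iU_{-\alpha}^{(i)}J_i^*\big(J_iU_\alpha^{(i)}v-\xi_i\big)=0 .
$$

Here $\xi_i$ is the product vector with $(\sin\alpha)r_0$ in slot $i$ and $\mathbf 1_\emptyset$ in the other slots. By (8), $\|\xi_i\|^2\le\frac32\|r_0\|^2$. Taking the Hermitian inner product with $v$ gives

$$
\|v\|^2+\sum_i\big\langle J_iU_{\bar\alpha}^{(i)}v,\,J_iU_\alpha^{(i)}v\big\rangle=\sum_i\big\langle J_iU_{\bar\alpha}^{(i)}v,\,\xi_i\big\rangle. \tag{11}
$$

**Step 3: coercivity.** Set

$$
p_i=\tfrac12J_i\big(U_\alpha^{(i)}+U_{\bar\alpha}^{(i)}\big)v,\qquad q_i=\tfrac12J_i\big(U_\alpha^{(i)}-U_{\bar\alpha}^{(i)}\big)v .
$$

The $i$-th inner product on the left of (11) is $\langle p_i-q_i,p_i+q_i\rangle$. Its real part is $\|p_i\|^2-\|q_i\|^2$.

The operator $\frac12(U_\alpha-U_{\bar\alpha})$ has norm $|\sinh b|$, and its range lies in $E$. A vector whose $i$-th slot lies in $E$ has the form $w=\mathbf 1_\emptyset\otimes w_0+\mathbf 1_{\mathcal Z}\otimes w_1$, where $w_0$ and $w_1$ do not depend on $z_i$. For such a vector,

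$$
\|J_iw\|^2=\langle w_1,(\mathbb E\psi\psi^T)w_1\rangle\le\frac MN\|w\|^2 .
$$

By (8), it follows that $\sum_i\|q_i\|^2\le M\sinh^2b\,\|v\|^2\le\frac12\|v\|^2$.

Let $D^2=\frac12\|v\|^2+\sum_i\|p_i\|^2$. The real part of the left side of (11) is at least $D^2$, while $\sum_i\|p_i-q_i\|^2\le2D^2$. Cauchy–Schwarz in (11) gives $D^2\le\sqrt{3N}\,D\|r_0\|$, and hence $\|v\|\le\sqrt{6N}\|r_0\|$. By (10),

$$
\|F_\alpha(S_0)\|^2\le(1+\sqrt{6M})^2\|r_0\|^2\le12M\|r_0\|^2 .
$$

Integrate over $S_0$, use $\mathbb E\|r_0\|^2\le\sigma^2$, and apply (7). ∎

### A.4 Extrapolation weights (Lemma 4)

Since $0\le u_k\le\frac13<a$, we have

$$
0<1-s_k=\frac{(1-a)(1+u_k)}{1-au_k}\le\varepsilon,\qquad
\sum_k|w_k|\le\sum_k\frac{(3q)^q}{k!\,(q-k)!}\le(6e)^q\le e^{3q}.
$$

Consider the analytic function

$$
h(u)=\frac{1-a^2}{1-au}\,\Psi\Big(\frac{a-u}{1-au}\Big).
$$

Then $h(a)=\Psi(0)$, and $\sum_kw_k\Psi(s_k)$ is the value at $a$ of the polynomial that interpolates $h$ at $u_0,\dots,u_q$. By the residue theorem, their difference equals

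$$
\frac1{2\pi i}\oint_{|u|=\omega}\frac{h(u)}{u-a}\prod_{k=0}^q\frac{a-u_k}{u-u_k}\,du\qquad(a<\omega<1).
$$

Bound the integrand and let $\omega\uparrow1$. On the unit circle, each factor of the product has modulus at most $(a-u_k)/(1-u_k)\le a$. The weight $(1-a^2)/(|1-au|\,|u-a|)$ is the Poisson kernel, whose mean is one. The difference is thus at most $a^{q+1}\sup|\Psi|\le e^{-\varepsilon q/2}\sup|\Psi|$. ∎

### A.5 The OEE (Theorem 5)

Here $\sum_k|w_k|\le CN^{1/8}$, so the error never exceeds $C\sigma^2N^{1/8}$. This proves the theorem when $M>\sqrt N$ or when $N$ is below an absolute constant. We exclude these cases, so that $\delta\le1$ and $\lceil\sqrt N\rceil\le\varepsilon N$.

In each run, the number of distinct fitting points is a sum of at most $2N$ independent variables with values in $\{0,1,2\}$. Since $s_k\ge1-\varepsilon\ge\frac78$, its mean is at most

$$
(n_0+t_kN)(1+\varepsilon)\le N(1-3\varepsilon)(1+\varepsilon)\le N(1-2\varepsilon).
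$$

By Chebyshev's inequality, a shortage has probability at most $C/(\varepsilon^2N)\le C\delta$. By Proposition 2 and Theorem 3, each run therefore estimates the corresponding value of $\Gamma^\circ$ with $L^1$ error at most $C\sigma^2\delta$.

Since $4\varepsilon\le(2M)^{-1/2}$, Theorem 3 bounds both

$$
s\mapsto\Gamma^\circ(\tfrac12-4\varepsilon s,s)\qquad\text{and}\qquad s\mapsto\Gamma^\circ(\tfrac12-4\varepsilon s,1)
$$

by $12M\sigma^2$ on the unit disc. Their values at $0$ are within $C\sigma^2\delta$ of $B_N$ and $R_N$ respectively. By Lemma 4, the total error is at most

$$
C\sigma^2\big(e^{3q}\delta+Me^{-\varepsilon q/2}\big)\le C\sigma^2\big(\sqrt M\,N^{-1/8}+MN^{-1/(384\sqrt M)}\big).\qquad∎
$$

### A.6 The law of the predictions (Theorem 6)

It suffices to estimate the law of $(y,r_{S^1}(z),\dots,r_{S^p}(z))$. Fix $\xi\in\mathbb R^{p+1}$ and put

$$
h(z)=\exp\Big(i\xi_0y+i\sum_{m=1}^p\xi_mr_{S^m}(z)\Big).
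$$

Let $\Phi_n$ be the expectation of $h(z)$ when the $p$ samples are independent and have size $n$. In this subsection, constants may depend on $\xi$, $p$ and $g_0$. By Proposition 1, $\delta\to0$ uniformly on the class.

**Step 1: continuity in the sample size.** We claim that

$$
|\Phi_n-\Phi_{n-1}|\le C/N\qquad(n_0<n\le N). \tag{12}
$$

Shorten the samples one at a time, averaging over the deleted point. Since $|e^{iu}-1-iu|\le u^2/2$, it suffices to show that, for $S=S_n$,

$$
\mathbb E\Big\|\frac1n\sum_jd_j\Big\|_{L^1(P)}\le\frac CN,\qquad\mathbb E\|d_j\|^2\le\frac CN. \tag{13}
$$

We have $\mathbb E\,d_j(z)^4\le16$. An event of probability at most $N^{-2}$ thus contributes at most $C/N$ to either quantity. We may therefore discard the event on which the Gram floor fails, for $S$ or for $S\cup\{z\}$.

For the first bound, let $\Lambda_S$ be the supremum of $\|f\|_{L^1(P)}$ over all $f$ with $\tau\|f\|_K^2\le1$ and $\sum_if(x_i)^2\le1$. Then

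$$
\Lambda_S\le n^{-1/2}+\sup_{\|\beta\|_K\le1}\Big|\mathbb E|\beta\cdot\phi|-\frac1n\sum_i|\beta\cdot\phi(x_i)|\Big| .
$$

By symmetrization and the contraction inequality [23, Theorem 4.12], the second moment of the supremum is at most $C\,\mathbb E\|\frac1n\sum_i\epsilon_i\phi(x_i)\|_K^2\le Cg/n$, where the $\epsilon_i$ are independent signs. Since $\sum_jd_j=W_S\ell$, inequality (3) gives $\|\sum_jd_j\|_{L^1(P)}\le\Lambda_S|\ell|$. The first bound follows from Cauchy–Schwarz and $\mathbb E|\ell|^2\le n$.

For the second bound, treat the test point as one of $n+1$ exchangeable points, with Gram matrix $G$ and labels $Y$. Put $\Pi=\tau(G+N\lambda I)^{-1}\preceq I$ and $\gamma=\Pi Y$. By block inversion, the residuals on an index set $D$ of the fit that omits $D$ are $(\Pi_{DD})^{-1}\gamma_D$. Also $0\preceq(\Pi_{DD})^{-1}\preceq(G_{DD}+N\lambda I)/\tau$, so the entries of this matrix have modulus at most $1+g$.

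Let $e_i$ and $e_j$ be the residuals for $D=\{i,j\}$. They satisfy $\Pi_{ii}e_i+\Pi_{ij}e_j=\gamma_i$. Deleting $j$ thus changes the residual at the test point $i$ by

$$
\Big|e_i-\frac{\gamma_i}{\Pi_{ii}}\Big|=\frac{|\Pi_{ij}e_j|}{\Pi_{ii}}\le(1+g)^2|\Pi_{ij}|\big(|\gamma_i|+|\gamma_j|\big).
$$

Since $\sum_j\Pi_{ij}^2\le1$, the squares of these changes sum to at most $4(1+g)^4|\gamma|^2$. Each $|\gamma_i|$ is at most the modulus of the leave-one-out residual $\gamma_i/\Pi_{ii}$, whose second moment is at most one. Dividing by the $n(n+1)$ ordered pairs proves (13), and hence (12).

**Step 2: analytic continuation.** Fix $0<\eta<1/4$ and let $n=\lfloor(1-\eta)N\rfloor$. Start from $n$ occupied slots. Form $p$ samples, each by independently redrawing every slot with probability $1-e^{-\zeta}$. Let $\Psi(\zeta)$ be the expectation of $h(z)$ under this design. Then

$$
\Psi(\zeta)=\mathbb E_z\Big[e^{i\xi_0y}\,\mathbb E\prod_{m=1}^p\mathcal T_\zeta H_{m,z}\Big],
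$$

where $H_{m,z}(S)=e^{i\xi_mr_S(z)}$ and $\mathcal T_\zeta=(e^{-\zeta}I+(1-e^{-\zeta})\mathbb E)^{\otimes n}$.

Stein's theorem [24, Chapter III, Theorem 1] implies that, for $2\le p<\infty$, every symmetric Markov semigroup extends analytically on $L^p$ to the sector $|\arg\zeta|<\pi/(2p)$, with a norm bound depending only on $p$. By Hölder's inequality, $\Psi$ is analytic and bounded by $C$ on this sector. For real $\zeta>0$, we have $|\mathcal T_\zeta H_{m,z}|\le1$ and $\|\mathcal T_\zeta H_{m,z}-\mathbb EH_{m,z}\|_{L^2}\le e^{-\zeta}$. Hence $|\Psi(\zeta)-\Phi_n|\le pe^{-\zeta}$.

Let $\zeta_0=\log(1/\eta)$. The map

$$
\zeta(s)=\zeta_0\Big(\frac{1-s}{1+s}\Big)^{1/p}
$$

sends the unit disc into the sector. Choose $\varepsilon$ with $p\zeta_0\varepsilon^{1/p}\le\eta/2$, and then $q$ with $e^{-\varepsilon q/2}\le\eta$. Neither choice depends on $N$. Lemma 4 and (12) give

$$
\Big|\Phi_N-\sum_kw_k\Psi(\zeta(s_k))\Big|\le C(\eta+1/N).
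$$

**Step 3: estimation.** At $\zeta(s_k)$, the design uses on average at most $n(1+\eta/2)\le(1-\eta/2)N$ points. The probability of a shortage therefore tends to zero.

Let $O=\mathbb E_zh(z)$. Emptying slot $j$ changes $O$ by

$$
i\sum_m\xi_m\mathbb E_z[h\,d_j^m]
$$

plus a remainder of modulus at most $C\sum_m\|d_j^m\|^2$. As in (6), inequalities (4) and (5) bound the expected sum of the squared changes by $C\delta^2$ on the event that all $p$ samples are regular. Since $|O|\le1$, the complementary event contributes at most $C/N$. By the Efron–Stein inequality, the test average of $h$ in one run estimates $\Psi(\zeta(s_k))$ with $L^1$ error $o(1)$, uniformly on the class.

The weighted sum of the runs thus estimates $\Phi_N$ with uniform error $C\eta+o(1)$. Letting $\eta$ decrease slowly with $N$ gives a uniformly consistent estimator $\hat\Phi_N(\xi)$, which we project onto the closed unit disc.

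**Step 4: from characteristic functions to laws.** Let $\mathcal K$ be the weakly compact set of laws on $\mathbb R^{p+1}$ whose coordinates have fourth moments at most one. It contains the true law. Fix a dense sequence $(\xi^{(l)})$ in $\mathbb R^{p+1}$. On $\mathcal K$, weak convergence is metrized by the distance $\sum_l2^{-l}|\Phi(\xi^{(l)})-\Phi'(\xi^{(l)})|$ between characteristic functions.

From a countable dense subset of $\mathcal K$, choose a law that minimizes the distance to $\hat\Phi_N$ up to $1/N$. Its expected distance to the true law tends to zero uniformly, by Step 3 and the triangle inequality. By compactness, the same holds for $d_{BL}$.

Finally, $B_N=\mathbb E[r_{S^1}(z)r_{S^2}(z)]$ and $R_N=\mathbb E[r_{S^1}(z)^2]$. These functionals are bounded and uniformly continuous on $\mathcal K$, because of the bound on the fourth moments. ∎

### A.7 A few extra points (Theorem 7)

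If $\delta\ge1$, if $\varepsilon<N^{-1/4}$, or if $N$ is below an absolute constant, then $\delta^{\varepsilon/16}\ge c$ and the estimator $0$ suffices. We exclude these cases.

Form $S$ from $N$ occupied slots, and form $S'$ by redrawing each slot with probability $1-s$. The function

$$
\Psi(s)=\mathbb E\langle r_S,r_{S'}\rangle
$$

is the quadratic form of $(sI+(1-s)\mathbb E)^{\otimes N}$ at the map $S\mapsto r_S$. It is therefore a polynomial bounded by $R_N\le\sigma^2$ on the unit disc. It satisfies $\Psi(0)=B_N$ and $\Psi(1)=R_N$.

Use the weights (2) with $\varepsilon/2$ in place of $\varepsilon$ and with $q=\lceil\frac14\log\frac1\delta\rceil$. Each run needs $N+\mathrm{Bin}(N,1-s_k)+\lceil\sqrt N\rceil$ points, where $1-s_k\le\varepsilon/2$. A shortage thus has probability at most $C/(\varepsilon^2N)\le C\delta$. By Proposition 2 and Lemma 4, the weighted sum $\hat B$ of the runs satisfies

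$$
\mathbb E|\hat B-B_N|\le C\sigma^2\big(e^{3q}\delta+e^{-\varepsilon q/4}\big)\le C\sigma^2\big(\delta^{1/4}+\delta^{\varepsilon/16}\big).
$$

One more run at $s=1$ estimates $R_N$ with error at most $C\sigma^2\delta$. Subtracting $\hat B$ gives $\hat V$. ∎

### A.8 The lower bound (Theorem 8)

Let $g=\kappa/(N\lambda)\ge1$ and $h=\min(g/2,\sqrt N)$. Take $\mathcal X=\{0,1,\dots,D\}$ and orthonormal vectors $b_0,\dots,b_D$. Set $K(x,x')=N\lambda\,\phi(x)\cdot\phi(x')$, where

$$
\phi(0)=b_0,\qquad\phi(x)=\sqrt{h/N}\,b_0+\sqrt h\,b_x\quad(x\ge1).
$$

Then $K(x,x)\le\kappa$. The label is $N^{1/4}$ at $x=0$ and zero elsewhere. Under $P_\theta$, the point $0$ has mass $\theta/N$ and the remaining mass is uniform on $\{1,\dots,D\}$.

Under $P_0$ all labels vanish, so $B_N=V_N=R_N=0$. Now let $\theta=1/(2A)$. The residuals are bounded independently of $D$. As $D\to\infty$, repetitions among the nonzero training and test inputs therefore contribute $o(1)$ to each of the moments below.

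Consider a sample of size $n$ with $k$ copies of the point $0$ and no other repetition. Minimizing the KRR objective over the coefficients of $b_1,\dots,b_D$ shows that the coefficient of $b_0$ is $N^{1/4}\pi_k$, where

$$
\pi_k=\frac k{1+k+\frac{(n-k)h}{N(1+h)}}\in[0,1].
$$

The residual at a new nonzero input is $-\sqrt h\,N^{-1/4}\pi_k$, and the residual at $0$ lies in $[0,N^{1/4}]$. Hence

$$
\mathbb E\,r_{S_n}(z)^4\le h^2/N+\theta+o(1)\le2 .
$$

For $n=N$, we have $\pi_0=0$ and $\pi_k\ge1/3$ for $k\ge1$. Also $\theta/2\le\mathbb P(k\ge1)\le1/2$. It follows that $\mathbb E\pi_k\ge\theta/6$ and $\mathrm{Var}\,\pi_k\ge\theta/36$. For $D$ large, each of $B_N$, $V_N$ and $R_N$ is therefore at least

$$
\Delta=c\,\theta^2h/\sqrt N .
$$

The laws of a dataset of at most $AN$ points under $P_0$ and $P_\theta$ are at total variation distance at most $A\theta=1/2$. Integrating the triangle inequality over their common part shows that the two expected errors of any estimator sum to at least $\Delta/2$. One of them is at least $\Delta/4$. ∎
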